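# The Sample Complexity of Learning Markov Chains from Aggregate Data with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much aggregate data is needed to learn a Markov chain when the observation noise is also unknown. A population of $N$ individuals follows an $S$-state chain. Each individual may be missed or misclassified, and only counts are recorded, for $T$ time steps in each of $K$ repetitions. For all large $N$, we compute the Hellinger distance between the data distributions of any two such models, up to constants that do not depend on the pair, $N$, $T$ or $K$. A discrepancy $\Delta$ in a $k$-time marginal contributes $TKN^{2-k}\Delta^2$ to the squared distance, and only orders $k\le 2S-1$ matter. A weighted method of cumulants attains this limit at every model. As a consequence, the minimax squared error for a generic transition matrix is of order $N/TK$, and methods based on second moments cannot identify it. For the worst-case chain, learning the law of an individual's observations takes $TK\asymp N^{2S-3}$ time steps. The results allow additive privacy noise, and they extend to general collective graphical models with independent repetitions.

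## 1 Introduction

Ecologists, census agencies and mobile network operators often hold counts of a population while their questions concern its individual members. The counts are seldom clean. Individuals go undetected or are assigned to the wrong category, and the rates at which this happens are rarely known.

We study this situation for Markov chains. Each of $N$ independent individuals follows a stationary chain and receives a random label that depends on its current state. We see how many individuals carry each label at each of $T$ time steps, in $K$ independent repetitions. Bernstein and Sheldon (2016) asked when a chain can be recovered from such data, how much data is necessary, and what is lost relative to following individuals. We answer these questions without assuming that the noise is known.

Earlier work comes from two directions. The first is the statistical literature on "macro" data, which goes back to Miller (1952). For exact counts, van der Plas (1983) proved consistency and asymptotic normality of conditional least squares, and Lawless and McLeish (1984) studied the information lost by aggregation. Bernstein and Sheldon (2016) treated noisy counts with an estimator built from means and lagged covariances. They proved that it is consistent when the noise matrix is known or can be estimated. Their experiments showed a squared error of order $1/TK$ with almost no dependence on $N$.

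The second direction is collective graphical models (CGMs), in which individuals follow an arbitrary graphical model (Sheldon and Dietterich, 2011). Learning there usually relies on approximate inference, for example through a Gaussian approximation (Liu et al., 2014). Singh et al. (2020) fit both the transition and the noise matrix by approximate EM. They prove that the iteration converges, but do not bound its statistical error. For independent batches of marginal tables, a recent preprint on causal discovery (arXiv:2612.47709) estimates higher joint moments through cumulants and studies recovery thresholds. It is the closest work to our Section 5.4.

Our main result describes the statistical distance between any two aggregate models. Let $\Delta_k$ be the largest difference between their individual-level marginals on at most $k$ nearby time steps. Assume that the chains mix, that every label remains possible at every step, and that $N$ exceeds a constant. Without additive noise, Theorem 2 states that the squared Hellinger distance between the data distributions is

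$$H^2\;\asymp\;\min\Big\{1,\;TK\max_{1\le k\le 2S-1}N^{2-k}\Delta_k^2\Big\}.$$

No identifiability, rank or separation condition is needed, and $K=1$ is allowed. The formula has three consequences.

- **An optimal estimator.** A weighted method of cumulants locates every model as precisely as any procedure can, up to constants (Theorems 1 and 2).
- **The typical cost of aggregation.** For generic chains and noise matrices, the minimax squared error for the transition matrix is $\Theta(\min\{1,N/TK\})$ (Theorem 3). Individual trajectories give $1/NTK$, so aggregation costs a factor $N^2$. The insensitivity to $N$ seen with known noise does not carry over.
- **The worst-case cost.** The minimax squared error for the law of an individual's labels is $\Theta(\min\{1,N^{2S-3}/TK\})$ (Theorem 4).

The difficult part is to show that no statistic does better. The data form one dependent, lattice-valued vector, and its dimension must be allowed to exceed any power of $N$. Fixed-dimensional normal or Edgeworth approximations therefore do not apply. We use a comparison inequality whose constants are free of $T$ (Proposition 4).

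Several ingredients have precedents. Weighted moment differences control divergences in Gaussian mixtures and multi-reference alignment (Bandeira et al., 2017). The coefficients in Proposition 4, and the idea of expanding conditionally on latent variables, appear in low-degree lower bounds (Schramm and Wein, 2022; Rush et al., 2023). Bounds uniform in the number of unlabeled individuals are known for one snapshot (Han and Niles-Weed, 2024) and for two (Jiao et al., 2025). Other tools are credited where they are used.

Section 2 gives the model, Section 3 the estimator, and Section 4 the noise models it covers. Section 5 proves the main results, with supporting proofs in the appendix.

## 2 Model and Problem Statement

An individual follows a Markov chain $x_1,\dots,x_T$ on $\{1,\dots,S\}$, where $S\ge2$. The chain has transition matrix $P$ and starts from its stationary distribution, the row vector $\pi$. Given the path, the individual receives independent labels $o_t\in\{0,1,\dots,m\}$ with
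$$\Pr(o_t=a\mid x_t=i)=A(i,a).$$
Here $m\ge1$, and label $0$ means "not counted." If everyone is counted, any one category can serve as label $0$. The unknown parameter is $\theta=(P,A)$.

Let $n_t(a)$ be the number of the $N$ individuals with label $a\in\{1,\dots,m\}$ at time $t$. We observe $y_t=n_t+\xi_t$. The entries of the $\xi_t$ are independent centered Gaussian or Laplace variables with variance $\sigma^2\ge0$, as in mechanisms for differential privacy. The experiment is repeated $K$ times, and $Q_\theta$ denotes the law of all the data. We take $N$ and $\sigma$ as known and write
$$V=N+\sigma^2 .$$

**Assumptions.** Fix $0<\varepsilon\le1/2$. Call a law on $\{0,\dots,m\}^T$ *$\varepsilon$-diffuse* if it is a finite mixture of product laws whose factors give every label probability at least $\varepsilon$. Let $\Theta_\varepsilon$ be the set of models that satisfy:

- **(A1)** $\max_i\sum_j|P^g(i,j)-\pi(j)|\le\varepsilon^{-1}(1-\varepsilon)^g$ for all $g\ge1$.
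- **(A2)** For every $T$, the law of $(o_1,\dots,o_T)$ is $\varepsilon$-diffuse.

Section 4 shows that (A2) allows zeros in $A$, including the case of exact counts.

**Conventions.** Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $S,m,\varepsilon$. We write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. The metric $H$ dominates total variation. Its square is subadditive over independent repetitions and is at most the $\chi^2$ and Kullback–Leibler divergences.

## 3 Method of Cumulants

**Patterns.** A *pattern* $w$ of order $|w|=k$ consists of labels $a_1,\dots,a_k\in\{1,\dots,m\}$ and gaps $g_1,\dots,g_{k-1}\ge1$. Its offsets are $s_i=g_1+\dots+g_{i-1}$, and its span is $\ell(w)=s_k$. With $D_a=\operatorname{diag}A(\cdot,a)$, its probability is

$$\mu_\theta(w)=\Pr(o_{t+s_i}=a_i\text{ for all }i)=\pi D_{a_1}P^{g_1}D_{a_2}\cdots P^{g_{k-1}}D_{a_k}\mathbf 1. \tag{1}$$

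Put $r=2S-1$ and $L=4S^2$. Let $\mathcal W_k$ be the finite set of patterns with order at most $k$ and span less than $L$. Define

$$\Delta_k(\theta,\theta')=\max_{w\in\mathcal W_k}|\mu_\theta(w)-\mu_{\theta'}(w)|,\qquad d(\theta,\theta')=\max_{1\le k\le r}\frac{N}{V^{k/2}}\,\Delta_k(\theta,\theta'). \tag{2}$$

**Cumulants.** Let $\kappa_\theta(w)$ be the joint cumulant of the $k$ indicators $[o_{t+s_i}=a_i]$. The set $\mathcal W_k$ is closed under taking subpatterns. Hence the vectors $\mu_\theta$ and $\kappa_\theta$, restricted to $\mathcal W_k$, are polynomial functions of each other.

**Proposition 1.** *The joint cumulant of $y_{t+s_1}(a_1),\dots,y_{t+s_k}(a_k)$ is $N\kappa_\theta(w)$.*

*Proof.* Cumulants add over independent summands, and each individual contributes $\kappa_\theta(w)$. The noise contributes zero because its entries at distinct times are independent and centered. ∎

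The estimator matches these cumulants, weighting each order by the precision with which it can be measured.

> **Algorithm 1: Weighted Method of Cumulants**
>
> *Input:* the data, $N$, $\sigma$, and a set of candidate models $\Theta\subseteq\Theta_\varepsilon$.
>
> 1. For each $w\in\mathcal W_r$, form the empirical distribution of $(y_{t+s_i}(a_i))_{i\le|w|}$ over $1\le t\le T-L+1$ and all repetitions. Let $\hat\kappa(w)$ be its joint cumulant divided by $N$.
> 2. Return a model $\hat\theta\in\Theta$ that minimizes, to within $(TK)^{-1/2}$, the criterion
> $$\|\hat\kappa-\kappa_\theta\|_*:=\max_{w\in\mathcal W_r}NV^{-|w|/2}\,|\hat\kappa(w)-\kappa_\theta(w)|.$$

Step 1 takes one pass over the data. Step 2 may be nonconvex, but its size does not depend on $N$, $T$ or $K$.

## 4 Unknown Noise

**Example: Second Moments Are Not Enough.** When $A$ is unknown, means and covariances leave a rotational ambiguity, much as in factor analysis.

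**Proposition 2.** *Suppose all entries of $P$ and $A$ are positive. There is a smooth curve of models $\theta_s=(P_s,A_s)$ with $\theta_0=(P,A)$ such that $\|P_s-P\|_F\ge c_\theta|s|$ for small $s$, while every pattern of order one or two has constant probability along the curve.*

*Proof.* Let $v_0$ be the column vector with entries $\sqrt{\pi(i)}$. Choose a skew-symmetric matrix $X$ with $Xv_0\ne0$, and set
$$v_s=e^{-sX}v_0,\qquad U=\operatorname{diag}(v_0)^{-1}e^{sX}\operatorname{diag}(v_s),\qquad P_s=U^{-1}PU,\qquad A_s=U^{-1}A .$$
Since $U\mathbf 1=\mathbf 1$, the matrices $P_s$ and $A_s$ are stochastic for small $s$. The stationary distribution is $\pi_s=\pi U$, with entries $v_s(i)^2$. Orthogonality of $e^{sX}$ gives $U^\top\operatorname{diag}(\pi)U=\operatorname{diag}(\pi_s)$. Therefore, for all $g\ge1$,
$$\pi_sA_s=\pi A,\qquad A_s^\top\operatorname{diag}(\pi_s)P_s^gA_s=A^\top\operatorname{diag}(\pi)P^gA .$$
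These arrays contain all pattern probabilities of order one and two. Finally, $\pi_s$ has nonzero derivative at $s=0$ and is a smooth function of $P_s$. So $P_s$ also has nonzero derivative there. ∎

Along this curve, the process $(y_t)$ has the same mean and the same covariance at every lag. Neither second-order statistics nor the Gaussian approximation built from them can identify $P$.

**General Noise Models.** The following conditions are easy to check. The proof is in Appendix A.1.

**Proposition 3.** *(i) If every entry of $A$ is at least $\varepsilon$, then (A2) holds. (ii) Suppose every entry of $P$ is at least $\gamma>0$, and every column of $A$ has an entry at least $\gamma$. Then $\theta\in\Theta_\varepsilon$ for some $\varepsilon$ depending only on $\gamma,S,m$.*

Part (i) covers misclassified observations of any mixing chain, even a sparse one. Part (ii) covers exact counts, binomial detection, state-dependent detection, and counts that pool several states.

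## 5 Theoretical Analysis

We first show that Algorithm 1 is accurate in the distance $d$, and then that $d$ measures all the information in the data. Minimax rates follow. In Sections 5.1–5.3 we assume $T\ge2L$.

### 5.1 Estimation Error

**Theorem 1.** *For all $N,K\ge1$, $\sigma\ge0$ and $\theta\in\Theta\subseteq\Theta_\varepsilon$, Algorithm 1 satisfies*
$$\mathbb E_\theta\min\{1,d(\hat\theta,\theta)^2\}\le \frac{C}{TK}.$$

*Proof.* Let $u_t=(y_t-\mathbb Ey_t)/\sqrt V$. A joint cumulant of $j$ entries of $u$, with repetitions allowed, is zero for $j=1$. For $2\le j\le2r$, its absolute value is at most $CV^{-j/2}(N+\sigma^j)\le C$.

Fix $w\in\mathcal W_r$ and a nonempty subset $E$ of its positions. Put $Z_t=\prod_{i\in E}u_{t+s_i}(a_i)$. By the moment–cumulant formula, $\operatorname{Cov}(Z_t,Z_{t'})$ is a sum of products of cumulants. The sum runs over those partitions of the factors in which some block meets both $Z_t$ and $Z_{t'}$. In particular, the covariance is bounded by $C$.

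Suppose $t'-t=L-1+g$ with $g\ge1$, and consider a block that meets both. The noise contributes nothing to its cumulant. By (A1), one individual's labels in the two windows have a joint law within total variation $C(1-\varepsilon)^g$ of the product law. The cumulant is a polynomial in this joint law and vanishes at the product. Hence $|\operatorname{Cov}(Z_t,Z_{t'})|\le C(1-\varepsilon)^g$.

Let $e$ be the largest absolute error among the empirical averages of these finitely many products. Each average has at least $TK/2$ terms, so $\mathbb Ee^2\le C/TK$.

Cumulants are multilinear, are polynomials in moments, and are shift invariant from order two onward. On the event $e\le1$, Proposition 1 therefore gives
$$N|\hat\kappa(w)-\kappa_\theta(w)|\le CV^{|w|/2}e\qquad(w\in\mathcal W_r).$$
By Step 2 and the triangle inequality, $\|\kappa_{\hat\theta}-\kappa_\theta\|_*\le Ce+(TK)^{-1/2}$. Moments of order at most $k$ are polynomials in cumulants of order at most $k$. Since $V\ge1$, this gives $d(\hat\theta,\theta)\le C\|\kappa_{\hat\theta}-\kappa_\theta\|_*$. Thus
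$$\min\{1,d(\hat\theta,\theta)^2\}\le C\big(e^2+1/TK\big).$$
This inequality also holds when $e>1$. Taking expectations completes the proof. ∎

### 5.2 The Information in Aggregate Data

**Theorem 2.** *There is a constant $V_0=V_0(S,m,\varepsilon)$ such that, whenever $V\ge V_0$, all $\theta,\theta'\in\Theta_\varepsilon$ satisfy*
$$c\min\{1,TK\,d(\theta,\theta')^2\}\;\le\;H^2(Q_\theta,Q_{\theta'})\;\le\;C\min\{1,TK\,d(\theta,\theta')^2\}.$$

So no test can reliably separate $\theta$ from a model within distance $c/\sqrt{TK}$. By Theorem 1, once $TK$ exceeds a constant, Algorithm 1 lands within distance $C/\sqrt{TK}$ of $\theta$ with probability at least $0.9$. In this sense the algorithm is optimal at each model, for every candidate set $\Theta$.

The proof of the upper bound has three ingredients: an estimate for one time step, a comparison inequality for whole trajectories, and a reduction to finitely many patterns.

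**One Time Step.** For a signed measure $s$ and a probability measure $\lambda$, let
$$I(s\mid\lambda)=\int(ds/d\lambda)^2\,d\lambda,$$
with the value $\infty$ if the density does not exist. Then $\sqrt I$ satisfies the triangle inequality in $s$, and $H^2(\lambda',\lambda)\le I(\lambda'-\lambda\mid\lambda)$. We use four standard facts, in which $*$ denotes convolution.

- **(F1)** Applying the same Markov kernel to both arguments does not increase $I$. In particular, mixtures satisfy $I(\mathbb Es_W\mid\mathbb E\lambda_W)\le\mathbb E\,I(s_W\mid\lambda_W)$.
- **(F2)** $I(s*s'\mid\lambda*\lambda')\le I(s\mid\lambda)\,I(s'\mid\lambda')$.
- **(F3)** If $\lambda\ge\gamma\lambda'$, then $I(s\mid\lambda)\le\gamma^{-1}I(s\mid\lambda')$.
- **(F4)** If $s$ has total mass zero, then $I(s*\lambda^{*(n-1)}\mid\lambda^{*n})\le I(s\mid\lambda)/n$.

Fact (F1) is the conditional Jensen inequality, and (F3) is immediate. Facts (F2) and (F4) apply (F1) to the summation map. For (F4), start from the density $n^{-1}\sum_i(ds/d\lambda)(v_i)$ with respect to $\lambda^{\otimes n}$.

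Identify label $a\ge1$ with the unit vector $e_a\in\mathbb R^m$, and label $0$ with the origin. Write $\delta_v$ for a point mass, and let $\partial_a=\delta_{e_a}-\delta_0$. The next lemma says that a change in one individual's label is hard to see in a crowd. It is proved in Appendix A.2.

**Lemma 1.** *Let $k_1,\dots,k_N$ be laws that give each label probability at least $\varepsilon$. Let $\nu$ be the convolution of $k_2,\dots,k_N$ and the law of $\xi_t$. Then*
$$\sum_{a=1}^m I(\partial_a*\nu\mid k_1*\nu)\le\eta^2:=\frac{10m}{\varepsilon^2V}.$$

**A Comparison Inequality.** For any law $p$ on label sequences of length $T$, define the polynomial
$$M_p(z)=\mathbb E_p\prod_{t=1}^T(1+z_{t,o_t}),\qquad z_{t,0}:=0 .$$
For $\alpha\in\{0,\dots,m\}^T$, let $\operatorname{supp}\alpha=\{t:\alpha_t\ne0\}$, let $|\alpha|$ be the size of this set, and let $z^\alpha=\prod_{t\in\operatorname{supp}\alpha}z_{t,\alpha_t}$. Let $Q_p$ be the law of $(y_1,\dots,y_T)$ when each individual's labels have law $p$. The next result needs no Markov or stationarity assumption.

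**Proposition 4.** *Let $p$ and $q$ be $\varepsilon$-diffuse. Let $c_\alpha$ be the coefficient of $z^\alpha$ in the Taylor series of $M_q/M_p$ at zero. Then*
$$H^2(Q_p,Q_q)\le N^2\sum_{\alpha\ne0}\eta^{2|\alpha|}c_\alpha^2 .$$

*Proof.* Let $\hat p(\beta)$ be the coefficient of $z^\beta$ in $M_p$, and put $\partial_0=\delta_0$. Expanding $\delta_{e_a}=\delta_0+\partial_a$ at each time gives
$$p=\sum_\beta\hat p(\beta)\bigotimes_t\partial_{\beta_t}.$$
For $a\ge1$ the measure $\partial_a$ has mass zero. So the marginal $p_E$ on a set of times $E$ is given by the same expansion, restricted to $\beta$ supported in $E$.

Now compare coefficients in $M_q=(M_q/M_p)M_p$. A monomial with at most one variable per time can factor only as $z^\alpha z^\beta$ with disjoint supports. Hence

$$q-p=\sum_{\alpha\ne0}c_\alpha\Big(\bigotimes_{t\in\operatorname{supp}\alpha}\partial_{\alpha_t}\Big)\otimes p_{(\operatorname{supp}\alpha)^c}. \tag{3}$$

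As in Lindeberg's method, we change the individuals from $p$ to $q$ one at a time. Let $Q$ and $Q'$ be the data laws before and after one change, and call the affected individual the first. Under $Q$ every individual has a diffuse law. Let $W$ collect their mixture indices.

Given $W$, all labels are independent. Let $k_t$ be the conditional law of the first individual's label at time $t$. Let $\nu_t$ be the conditional law of the rest of $y_t$, and put $\lambda_t=k_t*\nu_t$. Let $f_{t,a}$ be the density of $\partial_a*\nu_t$ with respect to $\lambda_t$. Since $p_E=\mathbb E_W\bigotimes_{t\in E}k_t$, equation (3) gives
$$Q=\mathbb E_W\bigotimes_t\lambda_t,\qquad Q'-Q=\mathbb E_W\Big[F_W\cdot\bigotimes_t\lambda_t\Big],\qquad F_W=\sum_{\alpha\ne0}c_\alpha\prod_{t\in\operatorname{supp}\alpha}f_{t,\alpha_t}(y_t).$$

Each $f_{t,a}$ has mean zero under $\lambda_t$. Terms of $F_W$ with different supports are therefore orthogonal under $\bigotimes_t\lambda_t$. Applying Cauchy–Schwarz within each support $E$, and then Lemma 1, we get
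$$\int F_W^2\,d\bigotimes_t\lambda_t\le\sum_{E\ne\emptyset}\Big(\sum_{\operatorname{supp}\alpha=E}c_\alpha^2\Big)\prod_{t\in E}\sum_{a=1}^m\int f_{t,a}^2\,d\lambda_t\le\sum_{\alpha\ne0}\eta^{2|\alpha|}c_\alpha^2 .$$
By (F1), the right side bounds $I(Q'-Q\mid Q)$, and hence $H^2(Q,Q')$. The triangle inequality for $H$ over the $N$ changes finishes the proof. ∎

**Reduction to Finitely Many Patterns.** Let $B=P-\mathbf 1\pi$, so that $P^g=\mathbf 1\pi+B^g$ for $g\ge1$. Define
$$b_\theta(w)=\pi D_{a_1}B^{g_1}D_{a_2}\cdots B^{g_{k-1}}D_{a_k}\mathbf 1 .$$
These are the Boolean cumulants, called centered moments by Saulis and Statulevičius (1991). Substituting in (1) gives

$$\mu_\theta(w)=\sum_{w=w_1|\cdots|w_j}\ \prod_{i=1}^j b_\theta(w_i),\qquad b_\theta(w)=\sum_{w=w_1|\cdots|w_j}(-1)^{j-1}\prod_{i=1}^j\mu_\theta(w_i). \tag{4}$$

Both sums run over the $2^{k-1}$ ways of cutting $w$ into consecutive segments. The next lemma is proved in Appendix A.3.

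**Lemma 2.** *Let $\rho=1-\varepsilon/2$. For $\theta,\theta'\in\Theta_\varepsilon$ and every pattern $w$, of any order $k$ and any span,*
$$|b_\theta(w)|\le C^k\rho^{\ell(w)},\qquad|b_\theta(w)-b_{\theta'}(w)|\le C^k\rho^{\ell(w)}\,\Delta_{\min\{k,r\}}(\theta,\theta').$$

In particular, $d(\theta,\theta')=0$ exactly when the two label processes have the same law. Counts therefore identify everything that individual label sequences identify.

*Proof of Theorem 2.* Write $d=d(\theta,\theta')$, and use primes for quantities computed under $\theta'$.

*Lower bound.* Assume $d>0$ and let $h=\min\{1,d\}$. Run Algorithm 1 with $\Theta=\{\theta,\theta'\}$ on $JK$ repetitions. By Theorem 1, its error probability under either model is at most $C/(TJKh^2)$. This is at most $1/4$ for $J=\lceil4C/(TKh^2)\rceil$. The two laws of the enlarged data set are then at total variation distance at least $1/2$, so $JH^2(Q_\theta,Q_{\theta'})\ge1/4$. The lower bound follows because $\min\{1,TKh^2\}=\min\{1,TKd^2\}$.

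*Upper bound.* By subadditivity and $H^2\le2$, it suffices to prove $H^2\le CTd^2$ for $K=1$. Let $M_t$ be the polynomial $M_p$ for the first $t$ labels under $\theta$, with $M_0=1$. We work on the complex polydisc $|z_{t,a}|\le\eta$. By taking $V_0$ large, we can make $\eta$ smaller than any required constant.

*Step 1: a renewal equation.* Let $\beta_{s,t}$ be the sum of $b_\theta(w)\prod_iz_{s+s_i,a_i}$ over all patterns of span $t-s$. The coefficients of $M_t$ are pattern probabilities. Expanding them by (4), and grouping the terms that involve time $t$ by their last segment, gives

$$M_t=M_{t-1}+\sum_{s=1}^tM_{s-1}\beta_{s,t}. \tag{5}$$

Let $\Lambda=\rho^{-1/3}>1$. Since $\Lambda^2\rho<1$, the sum of $(\Lambda^2\rho)^{\ell(w)}$ over all patterns of order $k$ is at most $C^k$. For small $\eta$, Lemma 2 therefore yields

$$\sum_{s\le t}\Lambda^{2(t-s)}|\beta_{s,t}|\le\sum_{k\ge1}(C\eta)^k\le C\eta, \tag{6}$$

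$$\sum_{s\le t}\Lambda^{2(t-s)}|\beta_{s,t}-\beta'_{s,t}|\le\sum_{k\ge1}(C\eta)^k\Delta_{\min\{k,r\}}\le\frac{Cd}{N}. \tag{7}$$

In (7), the terms with $k\le r$ are bounded using (2) and $\eta\le CV^{-1/2}$. The remaining terms sum to at most the term with $k=r$.

*Step 2: the polynomials have no zeros.* We use the induction on ratios that is familiar from cluster expansions (Dobrushin, 1996). If $M_0,\dots,M_{t-1}$ are nonzero, then by (5) the ratios $\varphi_t=M_t/M_{t-1}$ satisfy

$$\varphi_t=1+\sum_{s=1}^t\beta_{s,t}\prod_{j=s}^{t-1}\varphi_j^{-1}. \tag{8}$$

If $|\varphi_j|\ge1/\Lambda$ for all $j<t$, then (6) gives $|\varphi_t-1|\le C\eta\le1-1/\Lambda$. By induction, $|\varphi_t|\ge1/\Lambda$ for all $t$, so $M_t$ has no zero on the closed polydisc. The same holds under $\theta'$.

*Step 3: the ratios are close.* Let $E_t=\max_{j\le t}|\varphi_j-\varphi'_j|$, with $E_0=0$. For $\ell=t-s$, telescoping gives
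$$\Big|\prod_{j=s}^{t-1}\varphi_j^{-1}-\prod_{j=s}^{t-1}(\varphi'_j)^{-1}\Big|\le\ell\Lambda^{\ell+1}E_{t-1}\le C\Lambda^{2\ell}E_{t-1}.$$
Subtract the two versions of (8) and apply (6) and (7). This gives
$$|\varphi_t-\varphi'_t|\le Cd/N+C\eta E_{t-1}.$$
When $C\eta\le1/2$, induction shows that $E_t\le2Cd/N$ for all $t$. Hence $\zeta_t=\varphi'_t/\varphi_t-1$ satisfies $|\zeta_t|\le\zeta:=C_0d/N$ throughout the polydisc, for a constant $C_0$.

*Step 4: averaging over a torus.* Let the $z_{t,a}$ be independent and uniform on the circle of radius $\eta$. The function $\zeta_t$ depends only on the variables up to time $t$. It is holomorphic in $(z_{t,1},\dots,z_{t,m})$ and vanishes when these variables are zero. So its conditional mean given the earlier variables is zero, and the conditional mean of $|1+\zeta_t|^2$ is at most $1+\zeta^2$.

Since $M'_T/M_T=\prod_t(1+\zeta_t)$, Parseval's identity gives
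$$1+\sum_{\alpha\ne0}\eta^{2|\alpha|}c_\alpha^2\le\mathbb E\,|M'_T/M_T|^2\le(1+\zeta^2)^T .$$
If $T\zeta^2\le1$, Proposition 4 gives $H^2\le2N^2T\zeta^2=2C_0^2Td^2$. Otherwise $C_0^2Td^2>N^2\ge1$, and the same bound follows from $H^2\le2$. ∎

### 5.3 Convergence Rates

Both lower bounds in this section use the following observation. Let $\theta_s$ be a smooth curve of entrywise positive models, and suppose $\Delta_{k-1}(\theta_0,\theta_s)=0$ for some $2\le k\le r$. Then, for small $s$ and all $N\ge1$ and $\sigma\ge0$,

$$H^2(Q_{\theta_0},Q_{\theta_s})\le C\,TK\,N^2V^{-k}s^2, \tag{9}$$

where $C$ depends on the curve. For $V\ge V_0$, this follows from Theorem 2. For $V<V_0$, reveal every individual's states and labels. The Kullback–Leibler divergence is then at most $CNTKs^2$, which implies (9) because $N$ and $V$ are bounded.

Now take $s^2=c\min\{1,V^k/(N^2TK)\}$ with $c$ small. The two data laws are then within total variation $1/2$. By Le Cam's two-point argument, any quantity that moves by at least a constant times $|s|$ along the curve has minimax squared error at least a constant times $s^2$.

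**Generic Chains.** Let $O$ be the matrix with rows $\pi D_1P^g$, and $R$ the matrix with columns $P^gD_1\mathbf 1$, for $g=1,\dots,S$. Call $\theta$ *regular* if:

- all entries of $P$ and $A$ are positive;
- $O$ and $R$ are invertible;
- $A(1,1)<\dots<A(S,1)$, which fixes the names of the states.

Almost every model is regular after renaming its states. To see this, note that $\det O\det R$ is a rational function of $\theta$, so one nonzero value suffices. Take $P$ positive and symmetric with distinct nonzero eigenvalues, and take $D_1\mathbf 1$ orthogonal to no eigenvector. Then $R$ is invertible by the Vandermonde determinant, and $O=R^\top/S$.

**Theorem 3.** *Let $\Theta$ be a compact set of regular models with nonempty interior. For all $N,K\ge1$ and $\sigma\ge0$,*
$$\inf_{\hat P}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat P-P\|_F^2\;\asymp\;\min\Big\{1,\frac{(N+\sigma^2)^3}{N^2\,TK}\Big\},$$
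*with constants depending only on $\Theta$. Algorithm 1 attains this rate, and its error for $A$ obeys the same upper bound.*

*Proof.* For the lower bound, apply (9) with $k=3$ to the curve of Proposition 2 through an interior point of $\Theta$.

For the upper bound, we invert the moments by a variant of the spectral method (Mossel and Roch, 2006; Hsu et al., 2012). The number $\mu_1=\pi D_1\mathbf 1$ and the entries of
$$G=OR,\qquad G_+=OPR,\qquad G_a=OD_aR\quad(1\le a\le m)$$
are all probabilities of patterns in $\mathcal W_3$. The matrix $G^{-1}G_1=R^{-1}D_1R$ has simple real eigenvalues. The spectral projector for the $i$th smallest is $\Pi_i=R^{-1}e_ie_i^\top R$. Using $\pi R=\mu_1\mathbf 1^\top$ and $O\mathbf 1=\mu_1\mathbf 1$, we obtain
$$A(i,a)=\operatorname{tr}(\Pi_iG^{-1}G_a),\qquad\pi(i)P(i,j)=\mu_1^2\,\mathbf 1^\top\Pi_iG^{-1}G_+\Pi_jG^{-1}\mathbf 1 .$$

These formulas express $\theta$ as a smooth function of the pattern probabilities, defined on a neighborhood of the compact image of $\Theta$. Such a function is Lipschitz on that image. Hence, on $\Theta$,
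$$\|\theta-\theta'\|\le C\Delta_3\le CV^{3/2}N^{-1}d(\theta,\theta').$$
Since $\Theta$ is bounded and $V^3/N^2\ge1$, it follows that $\|\hat\theta-\theta\|^2\le CV^3N^{-2}\min\{1,d(\hat\theta,\theta)^2\}$. Theorem 1 completes the proof. ∎

The theorem includes $m=1$. A single count per time step therefore suffices, at the same rate, for a generic chain with any number of states.

Structure in $A$ can remove the factor $N$. Suppose an individual in state $i$ is either missed or correctly detected, the latter with unknown probability $\alpha_i\in(0,1)$. Patterns of order at most two determine the matrix $P\operatorname{diag}(\alpha)$. If $P$ is invertible, the inverse of this matrix maps $\mathbf 1$ to $(1/\alpha_i)_i$. On compact sets of such models with $P$ positive, the argument above gives squared error $O(V^2/(N^2TK))$ for both $P$ and $\alpha$.

**Worst-Case Chains.** On all of $\Theta_\varepsilon$, the matrix $P$ need not be identifiable even from individual data. The natural target is then the law $p_\theta^{(n)}$ of $n$ consecutive labels of one individual.

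**Theorem 4.** *Fix $n\ge2S-1$ and $\varepsilon\le1/(4mS)$. For all $N,K\ge1$ and $\sigma\ge0$,*
$$\inf_{\hat p}\sup_{\theta\in\Theta_\varepsilon}\mathbb E_\theta\|\hat p-p_\theta^{(n)}\|_{\rm TV}^2\;\asymp\;\min\Big\{1,\frac{(N+\sigma^2)^{2S-1}}{N^2\,TK}\Big\},$$
*with constants depending only on $S,m,\varepsilon,n$. The estimate $p^{(n)}_{\hat\theta}$ from Algorithm 1 attains this rate.*

*Proof.* The law $p_\theta^{(n)}$ is an affine function of the probabilities of patterns with span less than $n$. By (4) and Lemma 2,
$$\|p^{(n)}_\theta-p^{(n)}_{\theta'}\|_{\rm TV}\le C\Delta_r\le CV^{r/2}N^{-1}d(\theta,\theta').$$
The upper bound follows from Theorem 1 as before.

For the lower bound, we adapt the moment-matching construction for finite mixtures (Lindsay, 1989). Take
$$P=\tfrac12\mathrm{Id}+\tfrac12\mathbf 1\pi,\qquad A(i,0)=1-\alpha_i,\qquad A(i,a)=\alpha_i/m\quad(a\ge1).$$
Then $B^g=2^{-g}(\mathrm{Id}-\mathbf 1\pi)$. By (1), the probability of a pattern $w$ of order $k$ is a polynomial in the numbers $h_j=\sum_i\pi(i)\alpha_i^j$ with $j\le k$. The number $h_k$ enters linearly, with coefficient $2^{-\ell(w)}m^{-k}$.

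Consider the map $(\pi,\alpha)\mapsto(h_0,\dots,h_{2S-1})$ at $\pi(i)=1/S$ and $\alpha_i=i/(S+1)$. Its Jacobian is a confluent Vandermonde matrix with rescaled columns, so it is invertible. Hence there is a smooth curve of models along which $h_0=1$ and $h_1,\dots,h_{r-1}$ stay fixed while $h_r$ changes by $s$.

For small $s$, these models are positive and lie in $\Theta_\varepsilon$. They satisfy $\Delta_{r-1}=0$, while the probability of $r$ consecutive labels equal to $1$ changes by $2^{1-r}m^{-r}s$. Now apply (9) with $k=r$. ∎

Changing $h_k$ instead of $h_r$ shows that every intermediate exponent occurs. For $\sigma=0$ and each $2\le k\le2S-1$, there is a fixed pair of models that takes $TK\asymp N^{k-2}$ time steps to distinguish.

### 5.4 General Collective Graphical Models

When the size of the individual model is fixed, the same characterization holds without Markov structure or stationarity. Suppose any collection of contingency tables is released, possibly overlapping, with $n$ cells in total. An individual contributes a vector $v$ of cell indicators, which ranges over some set $\Omega\subseteq\{0,1\}^n$. We observe $K$ independent copies of the sum of $N$ such vectors plus noise as in Section 2. The individual model may have cycles and hidden variables.

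For laws $p,q$ on $\Omega$, let $Q_p,Q_q$ be the corresponding data laws, and define
$$\Delta_k=\max_{|E|\le k}\Big|\mathbb E_p\prod_{i\in E}v_i-\mathbb E_q\prod_{i\in E}v_i\Big|,\qquad d(p,q)=\max_{1\le k\le n}NV^{-k/2}\Delta_k .$$

**Theorem 5.** *Consider laws that give each point of $\Omega$ probability at least $\varepsilon$. For any two such laws, and all $N,K\ge1$ and $\sigma\ge0$,*
$$H^2(Q_p,Q_q)\asymp\min\{1,K\,d(p,q)^2\}.$$
*Over any family of such laws, Algorithm 1 with sets of cells in place of patterns satisfies $\mathbb E_p\min\{1,d(\hat p,p)^2\}\le C/K$. The constants depend only on $n$ and $\varepsilon$.*

Overlapping tables obey exact linear constraints, so Proposition 4 does not apply to them. Appendix A.4 gives the additional argument.

## 6 Discussion

The results give the exact order of the dependence on population size, observation length and additive noise. They do not give sharp constants. In particular, our constants grow quickly with $S$, and the upper bound in Theorem 2 is proved only for $V\ge V_0$. Theorems 1, 3, 4 and 5 have no restriction on $V$. We have not treated an unknown population size or chains that violate (A1) or (A2).

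## A Extra Proofs

### A.1 Proof of Proposition 3

For (i), condition on the state path.

For (ii), assumption (A1) follows from Doeblin's bound $\sum_j|P^g(i,j)-\pi(j)|\le2(1-\gamma)^g$. To prove (A2), let
$$\tau=\gamma/2,\qquad J=\mathbf 1\mathbf 1^\top/S,\qquad F=(1-\tau)\mathrm{Id}+\tau J .$$
Then $F^{-1}=(\mathrm{Id}-\tau J)/(1-\tau)$. The entries of $(\mathrm{Id}-\tau J)P(\mathrm{Id}-\tau J)$ are at least $\gamma-2\tau=0$. So $\tilde P=F^{-1}PF^{-1}$ is nonnegative.

Choose $\varepsilon\le\min\{\gamma\tau^2/S^2,\,1/(2m+2)\}$, and put
$$\tilde D_a=\frac{D_a-\varepsilon\,\mathrm{Id}}{1-(m+1)\varepsilon}\qquad(0\le a\le m).$$
These matrices sum to the identity. Every entry of $FD_aF$ is at least $\gamma\tau^2/S^2$, and every entry of $F^2$ is at most one. Hence $F\tilde D_aF$ is nonnegative. Using $P=F\tilde PF$, $\pi=\pi P$ and $F\mathbf 1=\mathbf 1$, we get
$$\tilde p(a_1,\dots,a_T):=\pi\tilde D_{a_1}P\cdots P\tilde D_{a_T}\mathbf 1=\pi F\,\tilde P(F\tilde D_{a_1}F)\cdots\tilde P(F\tilde D_{a_T}F)\mathbf 1\ge0 .$$
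These numbers sum to one, so $\tilde p$ is a probability law.

Finally, $D_a=\sum_b\tilde D_b\,k_b(a)$, where $k_b(a)=\varepsilon+(1-(m+1)\varepsilon)[a=b]$. The label law is therefore the mixture of the products $\bigotimes_tk_{b_t}$ over $(b_t)\sim\tilde p$, which is $\varepsilon$-diffuse. ∎

### A.2 Proof of Lemma 1

We bound each of the $m$ terms by $10/(\varepsilon^2V)$.

Suppose first that $N\ge\sigma^2$. Let $u$ be uniform on $\{0,e_a\}$, so that $I(\partial_a\mid u)=4$. Each $k_i$ is at least $2\varepsilon u$, so it is a mixture that selects $u$ with probability $2\varepsilon$. Let $J\sim\text{Binomial}(N-1,2\varepsilon)$ count the individuals $i\ge2$ that select $u$. Applying (F3), (F1) and (F4) in turn,
$$I(\partial_a*\nu\mid k_1*\nu)\le\frac1{2\varepsilon}\,\mathbb E\,I\big(\partial_a*u^{*J}\mid u^{*(J+1)}\big)\le\frac2\varepsilon\,\mathbb E\frac1{J+1}\le\frac1{\varepsilon^2N}\le\frac2{\varepsilon^2V}.$$

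Now suppose $\sigma^2>N$, so that $\sigma>1$. Let $h_0$ be the law of one noise entry, and $h_1$ its shift by one. By symmetry, the two quantities below are equal, and

$$I(h_1-h_0\mid h_0)=I(h_1-h_0\mid h_1)\le10/\sigma^2. \tag{10}$$

Indeed, for Gaussian noise their value is $e^{1/\sigma^2}-1$. For Laplace noise the likelihood ratio lies between $e^{-\sqrt2/\sigma}$ and $e^{\sqrt2/\sigma}$, so their value is at most $(e^{\sqrt2/\sigma}-1)^2\le10/\sigma^2$.

Remove the other individuals by (F1), and use $k_1\ge\varepsilon\delta_0$ in (F3). The term is then at most $10/(\varepsilon\sigma^2)\le20/(\varepsilon V)\le10/(\varepsilon^2V)$. ∎

### A.3 Proof of Lemma 2

It is classical that short words determine a function of a finite Markov chain (Gilbert, 1959). We need a Lipschitz version whose constant does not depend on how well conditioned the model is.

**Lemma 3.** *Let $\Gamma$ be a finite alphabet. Let $G_\gamma$, for $\gamma\in\Gamma$, be $n\times n$ matrices with $\ell_\infty$ operator norm at most one. For a row vector $u$, a column vector $v$ and a word $w=\gamma_1\cdots\gamma_k$, put $G_w=G_{\gamma_1}\cdots G_{\gamma_k}$ and $f(w)=uG_wv$. There is a $\lambda\ge1$, depending only on $n$ and $|\Gamma|$, such that every word satisfies*
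$$|f(w)|\le\lambda^{|w|}\max_{|w'|<n}|f(w')| .$$

*Proof.* For a word $x$ of length $n$, let $x_{\le i}$ be its prefix of length $i$. The $n+1$ vectors $uG_{x_{\le i}}$ are linearly dependent. Fix a relation
$$\sum_{i=0}^na_{x,i}\,uG_{x_{\le i}}=0,\qquad\max_i|a_{x,i}|=1 .$$

Define $\tau_0=1$, $\lambda_j=4n/\tau_j$ and $\tau_{j+1}=\tau_j/(4n\lambda_j^n)$. There are at most $J=(n+1)|\Gamma|^n$ numbers $|a_{x,i}|$. So for some $0\le j\le J$, the open interval $(\tau_{j+1},\tau_j)$ contains none of them. Fix such a $j$, and let $i(x)$ be the largest index with $|a_{x,i}|\ge\tau_j$. All later coefficients have absolute value at most $\tau_{j+1}$.

Let $F=\sup_w\lambda_j^{-|w|}|f(w)|$, which is finite. Take a word $w$ with $|w|\ge n$. Let $x$ be its prefix of length $n$, and write $w=x_{\le i(x)}w''$. The relation for $x$ gives
$$f(w)=-\sum_{i\ne i(x)}\frac{a_{x,i}}{a_{x,i(x)}}\,f(x_{\le i}w'').$$
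The $i$th word on the right has length $|w|+i-i(x)$. Treating the shorter and longer words separately,
$$\lambda_j^{-|w|}|f(w)|\le F\Big(\frac{n}{\tau_j\lambda_j}+\frac{n\lambda_j^n\tau_{j+1}}{\tau_j}\Big)=\frac F2 .$$
Hence $F\le\max_{|w'|<n}|f(w')|$. The lemma holds with $\lambda=\lambda_J\ge\lambda_j$. ∎

We now prove Lemma 2. Its first inequality follows from (A1), because $B^g=P^g-\mathbf 1\pi$ and each $D_a$ has norm at most one. We prove the second in two steps.

*Gaps at most $2S$.* Apply Lemma 3 with $n=2S$, $u=(\pi,-\pi')$ and $v=\mathbf 1$. The letters are pairs $(g,a)$ with $1\le g\le2S$ and $1\le a\le m$, and
$$G_{(g,a)}=P^gD_a\oplus(P')^gD'_a .$$
By stationarity, the gap in the first letter has no effect. So $f$ is the difference of the two pattern probabilities, and it vanishes on the empty word. Nonempty words of length less than $2S$ correspond to patterns of order at most $r$ and span at most $2S(2S-2)<L$.

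Consequently, every pattern of order $k$ with gaps at most $2S$ satisfies
$$|\mu_\theta(w)-\mu_{\theta'}(w)|\le\lambda^k\Delta_{\min\{k,r\}} .$$
For $k\le r$ this holds by the definition of $\Delta_k$, and for $k>r$ it holds by Lemma 3. The second identity in (4) has $2^{k-1}$ terms, each a product of at most $k$ probabilities of such patterns. Therefore

$$|b_\theta(w)-b_{\theta'}(w)|\le k2^{k-1}\lambda^k\Delta_{\min\{k,r\}}. \tag{11}$$

*Arbitrary gaps.* Let $\chi$ be the characteristic polynomial of $B\oplus B'$. It has degree $2S$, and by (A1) its roots have modulus at most $1-\varepsilon$. The remainder of $x^{g-1}$ modulo $\chi$ is
$$\sum_{h=1}^{2S}\omega_{g,h}\,x^{h-1}=\frac1{2\pi \mathrm i}\oint_{|z|=\rho}\frac{z^{g-1}}{\chi(z)}\,\frac{\chi(z)-\chi(x)}{z-x}\,dz .$$
On the contour, $|\chi(z)|\ge(\varepsilon/2)^{2S}$, and the last fraction is a polynomial in $x$ with bounded coefficients. Thus $\sum_h|\omega_{g,h}|\le C\rho^g$.

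By the Cayley–Hamilton theorem, $B^g=\sum_h\omega_{g,h}B^h$, and the same identity holds for $B'$ with the same coefficients. Substitute these identities at each of the $k-1$ gaps of $w$. This writes $b_\theta(w)-b_{\theta'}(w)$ as a linear combination of differences covered by (11). The absolute values of the coefficients sum to at most $C^{k-1}\rho^{\ell(w)}$, which proves the lemma. ∎

### A.4 Proof of Theorem 5

Noise entries in distinct cells are independent, so Proposition 1 holds for sets of cells. The estimation bound then follows from the proof of Theorem 1, now with independent terms in each average. The Hellinger lower bound follows from it exactly as in Theorem 2.

For the upper bound, take $K=1$ and change one individual at a time. It suffices to show
$$I\big((q-p)*\nu\mid p*\nu\big)\le Cd^2/N^2,$$
where $\nu$ is the convolution of the noise law with $N-1$ laws, each equal to $p$ or $q$.

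Let $\mathcal F_k$ be the space of signed measures on $\Omega$ that annihilate all polynomials of degree less than $k$. Then $q-p\in\mathcal F_1$ and $\mathcal F_{n+1}=\{0\}$. Fix a complement of $\mathcal F_{k+1}$ in $\mathcal F_k$ for each $k$, and decompose $q-p=\sum_{k=1}^ns_k$ accordingly.

The component $s_k$ is a linear function of $q-p$ that vanishes on $\mathcal F_{k+1}$. It is therefore a linear function of the moments of $q-p$ of order at most $k$, and $\|s_k\|\le C\Delta_k$. So it is enough to prove, for each $s$ in a fixed basis of $\mathcal F_k$, that

$$I(s*\nu\mid p*\nu)\le CV^{-k}. \tag{12}$$

*Case $\sigma^2>N$.* A point mass $\delta_v$ is the convolution over $i$ of $\delta_0+v_i(\delta_{e_i}-\delta_0)$. Expanding, $s$ is a linear combination, over sets $E$, of the convolution of the measures $\delta_{e_i}-\delta_0$ with $i\in E$. The coefficient of $E$ is $\int\prod_{i\in E}v_i\,ds$, which is zero unless $|E|\ge k$.

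Remove the other individuals by (F1). Use $p\ge\varepsilon\delta_\omega$ in (F3), for any fixed $\omega\in\Omega$. For each $E$, the resulting quantity factors over coordinates. By (10), a coordinate in $E$ contributes at most $10/\sigma^2$, and any other coordinate contributes at most $11$. This proves (12).

*Case $N\ge\sigma^2$.* Let $u$ be uniform on $\Omega$. Say that a measure has *type $(j,k)$* if it is a linear combination of convolutions of $j$ signed measures on $\Omega$, at least $k$ of which have mass zero. We claim that $s*u^{*jk}$ has type $(jk+1,k)$ for some fixed $j$.

Fix $\omega_0\in\Omega$ and a basis of the lattice generated by $\Omega-\omega_0$. Under convolution, the finitely supported measures on this lattice form a ring of Laurent polynomials. Since $s\in\mathcal F_k$, the polynomial of $s*\delta_{-\omega_0}$ vanishes to order $k$ at $(1,\dots,1)$. So it lies in the $k$th power of the ideal of mass-zero measures. That ideal is generated by the measures $\delta_{\omega-\omega_0}-\delta_0$ with $\omega\in\Omega$.

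It follows that $s$ is a finite linear combination of terms
$$\delta_\gamma*(\delta_{\omega_1}-\delta_{\omega_0})*\dots*(\delta_{\omega_k}-\delta_{\omega_0}),$$
where $\gamma$ is an integer combination of points of $\Omega$ whose coefficients sum to $1-k$. Let $\tau=j'\sum_{\omega\in\Omega}\omega$ and $j=j'|\Omega|$. For a large enough integer $j'$, each $\gamma+\tau$ is a sum of $j+1-k$ points of $\Omega$. Thus $s*\delta_\tau$ has type $(j+1,k)$.

By telescoping, $u^{*j}=\delta_\tau+g$ with $g$ of type $(j,1)$. Now expand $s*(\delta_\tau+g)^{*k}$. Each term either equals $s*g^{*k}$ or contains the factor $s*\delta_\tau$. In both cases it has type $(jk+1,k)$, which proves the claim.

For an integer $J\ge jk$, write $s*u^{*J}$ using the claim. In each term, give $\lfloor(J-jk)/k\rfloor$ of the remaining copies of $u$ to each of $k$ mass-zero factors. Facts (F2) and (F4) then yield
$$I\big(s*u^{*J}\mid u^{*(J+1)}\big)\le C(J+1)^{-k}.$$
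For $J<jk$, the same bound holds with a larger constant by (F1).

Finally, $p$ and $q$ are both at least $\varepsilon u$. As in Appendix A.2, with $J\sim\text{Binomial}(N-1,\varepsilon)$,
$$I(s*\nu\mid p*\nu)\le\frac C\varepsilon\,\mathbb E(J+1)^{-k}\le\frac{C\,k!}{\varepsilon}\,\mathbb E\frac1{(J+1)\cdots(J+k)}\le\frac{C\,k!}{\varepsilon(\varepsilon N)^k}.$$
Since $V\le2N$, this proves (12). There are finitely many sets $\Omega$ for each $n$, so all constants depend only on $n$ and $\varepsilon$. ∎
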